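# Procurement Auctions with Quantile Clocks: Optimal Frugality for Facility Location with Bounded Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer procures facilities from owners with private opening costs, and bears both the payments and its users' connection costs. Balkanski, DeFilippis, Gkatzelis and Tan showed that the VCG auction has frugality ratio exactly $3$ on metric instances, and asked what the best truthful auction can achieve.

We answer this question exactly, for randomized auctions, when each user's connection costs lie within a factor $\Delta$ of one another. The optimal frugality ratio is the root $\rho>1$ of
$$\frac{\rho-1}{\rho+1}\,e^{2/\rho}=1-\frac1\Delta .$$
For $\Delta=3$, which covers the tight instance for VCG, it equals $1.363\ldots$. It grows like $(2\Delta/3)^{1/3}$, whereas the ratio of VCG is at least $\Delta$. The same formula holds for arbitrary supermodular service costs when buying nothing is allowed. On unrestricted metrics, we place the optimal ratio between $1.363$ and $1.6$. We also find, to leading order, the optimal consistency given a prediction that opening costs are a small part of the total.

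## 1 Introduction

Consider a health authority that leases sites for clinics. It knows how far each patient lives from each site, but not the lowest rent that each landlord would accept. High offers waste money, while low offers are refused and force patients to travel further. This is the *strategic uncapacitated facility location* (UFL) problem.

A truthful auction elicits the private costs, but it must pay more than these costs to do so. The *frugality ratio* measures the excess. It compares the buyer's payments plus connection costs with the cost of the best solution disjoint from the optimum. Talwar [2] bounded the ratio of VCG by $4$, and Balkanski et al. [1] proved that it is exactly $3$.

These results describe one auction. They do not say how much of the excess is forced by truthfulness, which is the first open problem of [1]. Answering it requires a lower bound against every truthful auction, and an auction that meets it.

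### 1.1 Our Results

An instance has *spread* at most $\Delta$ if, for each user, the largest connection cost is at most $\Delta$ times the smallest. Our auctions are randomized and truthful in expectation.

Our main result (Theorem 4.1) is that the optimal frugality ratio for spread $\Delta$ is exactly the number $\rho(\Delta)$ defined in the abstract. The upper bound does not use the triangle inequality, and the lower bound is metric for $\Delta\le3$. For comparison, the ratio of VCG is at least $\Delta$: in the star instance of [1], replace the distance $3$ by $\Delta$ and the central opening cost by $\Delta-1$. The result extends beyond facility location to every supermodular service cost (Corollary 4.6).

Our second result (Theorem 5.1) is an auction with ratio $8/5$ on all metric instances. The optimal ratio for the problem of [1] therefore lies in $[1.363,\,1.6]$. We do not close this gap.

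Our third result (Theorem 6.1) also covers all metrics. Given a prediction that opening costs are at most a fraction $\varphi$ of the benchmark, the optimal consistency is $1+(3\varphi)^{2/3}+O(\varphi)$.

All three upper bounds follow one plan. We select two disjoint solutions, and use duality to assume that the costs come from a known, arbitrarily correlated prior. We then lower prices at speeds that make the owners quit at independent exponential times, whatever the correlation. What remains is a question about covering users under independent failures. Because of the duality step, the final auctions are not explicit, and we do not claim that they are efficient.

### 1.2 Related Work

Truthful auctions for UFL go back to Archer and Tardos [3], who also initiated the study of frugality [4]. The closest works to ours are [1, 2]. Elkind, Sahai and Steiglitz [5] proved overpayment bounds against all truthful path auctions, including Bayesian ones. Karlin, Kempe and Tamir [6] improved on VCG for paths under a different benchmark. We take from them the idea of first pruning to the cheapest pair of disjoint solutions.

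With public costs, the approximation threshold of metric UFL is $1.463\ldots$. The hardness is due to Guha and Khuller [7]. Hajiaghayi, Mahdian and Mirrokni [8] attain the threshold, building on a result of OpenAI.

Several of our tools have earlier sources. Chen, Gravin and Lu [10] obtained optimal prior-free auctions for digital goods through duality. Successive conditional quantiles are Rosenblatt's transform [11]. Prices conditioned on other bids appear in Ronen [12], quantile-based sequential prices in Yan [13], and log-uniform prices in Bergemann and Schlag [14]. Trading units at a moving clock price follows Ausubel [15]. Minooei and Swamy [16] minimize payments in covering problems under a known correlated prior. Our metric arguments borrow nearest-neighbor trees and greedy matchings from $k$-median rounding [17, 18].

## 2 Preliminaries

An instance consists of users $U$, facilities $L$ with $|L|\ge2$, public connection costs $d(u,i)\ge0$, and private opening costs $o_i\ge0$. For nonempty $S\subseteq L$, let
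$$o(S)=\sum_{i\in S}o_i,\qquad d(U,S)=\sum_{u\in U}\min_{i\in S}d(u,i),\qquad c(S)=o(S)+d(U,S).$$
The instance is *metric* if $d$ extends to a pseudometric on $U\cup L$. It has *spread* at most $\Delta$ if $d(u,i)\le\Delta\, d(u,j)$ for all $u,i,j$.

**Strategic UFL.** Given bids $\mathbf b$, an auction opens a random nonempty set $W$. Let $x_i(\mathbf b)=\Pr[i\in W]$, and let $p_i(\mathbf b)$ be the expected payment to $i$. The auction is *truthful* if, whatever the others bid, bidding $o_i$ maximizes $p_i-o_ix_i$ and makes it nonnegative.

**Lemma 2.1 (Myerson's Lemma [9, 3]).** *In a truthful auction, $x_i$ is non-increasing in $b_i$, and*
$$p_i(\mathbf b)\ \ge\ b_ix_i(\mathbf b)+\int_{b_i}^\infty x_i(s,\mathbf b_{-i})\,ds. \tag{1}$$
*Conversely, if each $x_i$ is non-increasing in $b_i$ and the integrals are finite, then equality in (1) gives a truthful auction.*

With equality in (1), we can pay $p_i/x_i\ge b_i$ when $i$ opens and nothing otherwise.

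**Frugality.** The *cost* of an auction is $\sum_ip_i(\mathbf o)+\mathbb E\,d(U,W)$. Let $\mathrm{OPT}$ minimize $c$, and let $F$ minimize $c$ among subsets of $L\setminus\mathrm{OPT}$, with $c(F)=\infty$ if $\mathrm{OPT}=L$. Ties may be broken arbitrarily. The *frugality ratio* on a class of instances is the least $\rho$ such that the cost is always at most $\rho\,c(F)$.

**The constant.** Throughout, $T$ and $T'$ are independent exponential variables with mean $1$. For $\lambda>0$, define
$$f(\lambda)=\mathbb E\Big(1-\frac{T+T'}{\lambda}\Big)^+=\int_0^1(1-e^{-\lambda s})(1-e^{-\lambda(1-s)})\,ds=1+e^{-\lambda}-\frac{2(1-e^{-\lambda})}{\lambda}.$$
The expectation and the integral both equal $\Pr[T<\lambda s,\ T'<\lambda(1-s)]$ for a uniform $s\in[0,1]$. The function $f$ is increasing, and $f(\lambda)\le\lambda^2/6$. For $\Delta>1$, let $\rho(\Delta)>1$ be the unique solution of
$$\rho=1+(\Delta-1)f(2/\rho). \tag{2}$$
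This rearranges to the equation in the abstract. Taking logarithms there gives $\rho(\Delta)\sim(2\Delta/3)^{1/3}$ as $\Delta\to\infty$.

## 3 From Worst-Case Auctions to Quantile Clocks

A *pair* $(A,B)$ consists of two disjoint nonempty sets of facilities, and we write $N=A\cup B$. An auction *on $N$* ignores all other facilities. A *grid* is a product $\Theta=\prod_{i\in N}\Theta_i$ of finite sets of costs. A *prior* is a distribution with full support on a grid.

### 3.1 Reduction to two solutions and a known prior

**Lemma 3.1.** *Let $h:\mathbb R_{\ge0}^N\to\mathbb R_{\ge0}$. Suppose that for every prior, some auction on $N$ is truthful on its grid and has expected cost at most $\mathbb E\,h(\mathbf o)$. Then some truthful auction on $N$ has cost at most $h(\mathbf o)$ for every $\mathbf o\in\mathbb R^N_{\ge0}$.*

*Proof.* On a fixed grid, an auction is a finite list of probabilities and expected payments, and truthfulness is a system of linear inequalities. The achievable vectors of costs thus form a polyhedron $K\subseteq\mathbb R_{\ge0}^\Theta$.

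Suppose $K$ misses the polyhedron $\{v:v\le h\}$. Strong separation gives a distribution $\mu$ and a $\delta>0$ with $\mathbb E_\mu v\ge\mathbb E_\mu h+\delta$ for all $v\in K$. Mix $\mu$ with a small amount of the uniform distribution. Since $v\ge0$, the resulting prior has $\mathbb Ev>\mathbb Eh$ for all $v\in K$, a contradiction. So the pointwise bound is achievable on every grid.

For all of $\mathbb R_{\ge0}^N$, we must choose at each $\mathbf o$ a distribution over nonempty sets and a payment vector in $[0,h(\mathbf o)]^N$. These choices form a compact product space. Each truthfulness or cost constraint is closed and involves at most two profiles. Any finitely many constraints lie within one grid, so they can be satisfied together. By compactness, all of them can. ∎

Define the benchmark of a pair by
$$\nu_{A,B}(\mathbf o)=c(A)+c(B)-\min_{\emptyset\ne S\subseteq N}c(S)\ \ge\ \max\{c(A),c(B)\}.$$

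**Lemma 3.2.** *Fix $\gamma>0$ and, for each pair, a truthful auction $\mathcal M_{A,B}$ on $A\cup B$. Select the pair minimizing $\gamma\sum_{i\in A\cup B}b_i+d(U,A)+d(U,B)$, breaking ties in a fixed order. Open facilities as $\mathcal M_{A,B}$ does, and pay with equality in (1). This auction is truthful and costs no more than the selected $\mathcal M_{A,B}$. If $\gamma=1$, the selected pair satisfies $\nu_{A,B}(\mathbf o)\le c(F)$.*

*Proof.* Fix $\mathbf b_{-i}$. Raising $b_i$ shifts the objective of all pairs containing $i$ equally, and leaves the others unchanged. So one fixed pair containing $i$ is selected on an initial, possibly empty, interval of bids, and $i$ is not selected afterwards. Hence $x_i$ agrees with that pair's auction on the interval and is zero beyond it. It is non-increasing, and the right side of (1) is no larger than in $\mathcal M_{A,B}$.

If $\gamma=1$, then $c(A)+c(B)\le c(\mathrm{OPT})+c(F)\le c(S)+c(F)$ for every nonempty $S$. ∎

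To prove a frugality ratio of $\rho$, it therefore suffices to achieve expected cost at most $\rho\,\mathbb E\,\nu_{A,B}$ for each pair and each prior.

### 3.2 Quantile clocks

Fix a pair and a prior. Split $(0,1]$ into $|\Theta_i|$ equal left-open intervals, one for each cost in $\Theta_i$ in increasing order. Let $\theta_i(z)$ be the cost whose interval contains $z$. The auction replaces the bid of $i$ by a *label* $\omega_i$, drawn uniformly from the interval of that bid. Under the prior, the labels have a positive joint density that is constant on each box.

Each facility has a *cap* $z_i$, initially $1$, and a *share* $y_i$, initially $0$. It is *active* until its cap falls to its label. It then *quits*, which reveals the label. The auction buys shares from an active facility at unit price $\theta_i(z_i)$, and stops buying once $y_i=1$.

The auction runs in rounds, whose participants and parameters depend only on the history. Given the history, the active labels follow the original density, with the revealed labels fixed and the active ones restricted to lie below their caps. This density is again positive and piecewise constant. There are two kinds of rounds.

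**Solo round for $i$, with rate $g$.** Let $G$ be the conditional distribution function of $\omega_i$. Lower the cap so that $G(z_i(t))=e^{-t}$, buying shares at rate $g$, until $i$ quits.

**Duel between $i$ and $j$, with rates $g_i,g_j$ and prizes $J_i,J_j$.** Let $G$ be the conditional joint distribution function of $(\omega_i,\omega_j)$. Using left derivatives, lower both caps by
$$\dot z_i=-G/\partial_iG,\qquad \dot z_j=-G/\partial_jG,$$
and buy shares at the two rates. The first facility to quit *loses*, and the duel ends. The winner stays active and sells an extra share, equal to its prize, at its current price.

This path exists for all $t\ge0$. On each box, $G$ is bilinear with positive partial derivatives, and a decreasing path meets finitely many boxes. Along the path $G=e^{-2t}$, so it never reaches an axis.

After the last round, the auction opens a random nonempty set $W$ with $\Pr[i\in W\mid \mathbf y]=y_i$. We call any auction of this form a *quantile clock*.

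**Lemma 3.3.** *A quantile clock is truthful on its grid. Under the prior, conditional on the history before a round:*

1. *A solo round has duration distributed as $T$, and its expected payment is at most $g\,\mathbb E[o_i]$.*
2. *A duel has duration distributed as $T/2$, and its loser is a fair coin independent of the duration. Its expected payment to $i$ is at most $(g_i+J_i)\,\mathbb E\big[o_i\mathbf 1[i\text{ loses}]\big]$.*

*Proof.* Fix the other labels. Until $i$ quits, nothing depends on $\omega_i$. So $i$ faces a fixed stream of offers at non-increasing prices, and its label selects an initial segment. A truthful bid accepts every offer priced above $o_i$ and none priced below $o_i$. This is optimal and gives nonnegative utility. Ties between quitting times have probability zero under any bids.

Write $\pi(t)=\theta_i(z_i(t))$. If $i$ quits at time $t$, then $o_i=\pi(t)$. A solo round lasts beyond $t$ with probability $e^{-t}$, so its expected payment is at most $g\int\pi(t)e^{-t}dt=g\,\mathbb E[o_i]$.

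A duel lasts beyond $t$ with probability $e^{-2t}$. Facility $i$ loses at time $t$ with density $-\dot z_i\,\partial_iG=e^{-2t}$, and so does $j$. The expected payment to $i$ is thus at most $(g_i+J_i)\int\pi(t)e^{-2t}dt$. This integral equals $\mathbb E\big[o_i\mathbf 1[i\text{ loses}]\big]$. ∎

## 4 Tight Frugality Bounds for Bounded Spread

**Theorem 4.1.** *For every $\Delta>1$, some truthful auction has frugality ratio $\rho(\Delta)$ on instances of spread at most $\Delta$, and no truthful auction has a smaller ratio. For $\Delta\le3$, the same holds for metric instances of spread at most $\Delta$.*

### 4.1 The FinalDuel auction

Let $\rho=\rho(\Delta)$, $\kappa=\rho/2$ and $f=f(1/\kappa)$. Solo rounds alone would give the right payments, but they might open nothing. One duel at the end prevents this at no loss.

> **Auction 1: FinalDuel**
>
> 1. Fix $a^*\in A$ and $b^*\in B$.
> 2. Run a solo round with rate $\kappa$ for every other facility of $N$. Let $y^*$ be the largest resulting share, or $0$ if there is none.
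> 3. Run a duel between $a^*$ and $b^*$. Both have prize $J=\max\{\kappa,1-y^*\}$ and rate $2\kappa-J$.
> 4. Round the shares using Lemma 4.2.

The rate in step 3 is positive because $2\kappa>1$. The winner's share is at least $1-y^*$, so the two largest shares sum to at least $1$.

**Lemma 4.2.** *Let the two largest entries of $\mathbf y\in[0,1]^N$ sum to at least $1$. Then some random nonempty set $W$ has marginals $\mathbf y$ and satisfies $\Pr[a,b\notin W]=(1-y_a-y_b)^+$ for all $a\in A$ and $b\in B$.*

*Proof.* Give $a\in A$ the interval $[0,y_a]$ and $b\in B$ the interval $[1-y_b,1]$. Open the facilities whose intervals contain a uniform point of $[0,1]$. This gives the stated probabilities, so we are done if the intervals cover $[0,1]$.

Otherwise $y_a+y_b<1$ for all $a,b$, and the two largest entries lie on one side, say at $a_1,a_2\in A$. Slide the interval of $a_2$ to the right until it ends at $1-\max_{b\in B}y_b$. It still has no overlap of positive length with an interval of $B$, and the intervals now cover $[0,1]$. ∎

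### 4.2 Performance analysis of FinalDuel

Let $f_1=\mathbb E(1-\kappa T)^+$. For a uniform $s$, the events $\{\kappa T<s\}$ and $\{\kappa T'<1-s\}$ each have probability $f_1$, and their intersection has probability $f$. Their symmetric difference has probability $2(f_1-f)$, so $f_1-f\le\frac12$.

**Lemma 4.3.** *For all $i\in N$, $a\in A$ and $b\in B$, we have $\Pr[i\notin W]\le f_1$ and $\Pr[a,b\notin W]\le f$.*

*Proof.* By Lemma 3.3, the shares from step 2 are independent copies of $\min\{1,\kappa T\}$. This proves the claims that involve neither $a^*$ nor $b^*$.

Now condition on step 2. Let $m=\kappa-J/2>0$, and let $X$ be a fair $0/1$ coin. Before truncation at $1$, the shares of $a^*$ and $b^*$ are distributed as
$$Y=mT+JX,\qquad Y'=mT+J(1-X).$$
It suffices to prove
$$\mathbb E(v-Y)^+\le\mathbb E(v-\kappa T)^+\ \text{ for all } v\ge1-y^*,\qquad\text{and}\qquad \mathbb E(1-Y-Y')^+\le f. \tag{3}$$
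Indeed, $v=1$ handles one duelist alone, and $v=1-y_i$ handles a duelist together with a facility $i$ from step 2. The second inequality handles $(a^*,b^*)$.

**Case one: $J=\kappa$.** By memorylessness, $(Y,Y')$ is distributed as the conditional expectation of $(\kappa T,\kappa T')$ given $\min\{T,T'\}$ and which variable attains it. Jensen's inequality gives both parts of (3).

**Case two: $J=1-y^*>\kappa$.** We have $Y+Y'=2\kappa+2m(T-1)$. The function $r\mapsto\mathbb E\big(1-2\kappa-r(T-1)\big)^+$ is convex, and by Jensen's inequality it is minimized at $0$. Since $2m<\kappa$, its value at $2m$ is at most its value at $\kappa$, which Case one bounds by $f$.

Since $\mathbb EY=\kappa$, the first part of (3) is equivalent to $\mathbb E(Y-v)^+\le\kappa e^{-v/\kappa}$. Put $w=2m/\kappa$, so that $J/\kappa=2-w$. Using $v\ge J\ge2m$ and $m\le\kappa$,
$$\mathbb E(Y-v)^+=\frac m2\big(1+e^{-J/m}\big)e^{-(v-J)/m}\le\frac m2\big(1+e^{-2}\big)e^{-(v-J)/\kappa}=\frac{(e^2+1)\,we^{-w}}4\,\kappa e^{-v/\kappa}.$$
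The last fraction is at most $(e+1/e)/4<1$. ∎

**Lemma 4.4.** *The expected cost of FinalDuel is at most $\rho\,\mathbb E\,\nu_{A,B}$.*

*Proof.* Let $Z\in\{A,B\}$ be the side of the duel's loser. It is uniform and independent of the costs revealed in step 2. By Lemma 3.3, the expected payment is at most
$$\kappa\sum_{i\in N\setminus\{a^*,b^*\}}\mathbb E[o_i]+2\kappa\,\mathbb E[o_{\text{loser}}]=\rho\,\mathbb E\,o(Z).$$

Fix a user $u$ with nearest facilities $a\in A$ and $b\in B$. Let $d_1\le d_2$ be the two connection costs, and let $i\in\{a,b\}$ attain $d_1$. Since $W\ne\emptyset$,
$$d(u,W)\le d_1+(d_2-d_1)\mathbf 1[i\notin W]+(\Delta d_1-d_2)\mathbf 1[a,b\notin W].$$
Both coefficients are nonnegative. Lemma 4.3, the bound $f_1-f\le\frac12$, and (2) give
$$\mathbb E\,d(u,W)\le d_1+(d_2-d_1)(f_1-f)+(\Delta-1)f\,d_1\le\rho\,\frac{d_1+d_2}2.$$
Summing over users gives $\mathbb E\,d(U,W)\le\rho\,\mathbb E\,d(U,Z)$. The expected cost is therefore at most $\rho\,\mathbb E\,c(Z)\le\rho\,\mathbb E\,\nu_{A,B}$. ∎

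### 4.3 A matching lower bound

The instance $\mathcal I_k$ has facilities $A=\{a_1,\dots,a_k\}$ and $B=\{b_1,\dots,b_k\}$, and $k^2$ users $u_{ij}$. User $u_{ij}$ has connection cost $1$ to $a_i$ and $b_j$, and $\Delta$ to every other facility. For $\Delta\le3$ this is metric: place any two facilities, and any two users, at distance $2$. Opening fractions $\alpha$ of $A$ and $\beta$ of $B$ gives connection cost
$$k^2\big(1+(\Delta-1)(1-\alpha)(1-\beta)\big). \tag{4}$$

**Lemma 4.5.** *Fix $\lambda>0$, and let $r_2=1-e^{-\lambda}(1+\lambda)$ and $r_3=r_2-e^{-\lambda}\lambda^2/2$. For every truthful auction on $\mathcal I_k$ there are opening costs such that, as $k\to\infty$,*
$$\text{cost}\ge k^2\big(1+(\Delta-1)r_2-o(1)\big)\qquad\text{and}\qquad c(F)\le k^2\big(1+(\Delta-1)r_3+o(1)\big).$$

*Proof.* Let $q_0=e^{-\lambda}$. On $[0,1]$, define
$$\psi(q)=(1-q_0/q)^+,\qquad R(q)=\int_0^q\psi,\qquad P(q)=R(q)/q,\qquad C(q)=\int_0^qP.$$
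All four vanish on $[0,q_0]$, and $\psi$ and $P$ are non-decreasing and Lipschitz. For $q=q_0e^\sigma$ with $\sigma\in[0,\lambda]$,
$$R(q)=q-q_0(1+\sigma),\qquad C(q)=R(q)-q_0\sigma^2/2.$$
In particular, $P(1)=r_2$ and $C(1)=r_3$. For $\alpha=q_0e^\sigma$ and $\beta=q_0e^\tau$ in $[q_0,1]$, put $v=\sigma+\tau-\lambda$. Substitution gives
$$R(\alpha)+R(\beta)+(1-\alpha)(1-\beta)=r_2+q_0(e^v-1-v), \tag{5}$$
$$C(\alpha)+C(\beta)+(1-\alpha)(1-\beta)=r_3+q_0\Big(e^v-1-v+\frac{\lambda^2-\sigma^2-\tau^2}2\Big). \tag{6}$$

The left side of (5) is at least $r_2$ on all of $[0,1]^2$, because raising a coordinate to $q_0$ cannot increase it.

The left side of (6) exceeds $r_3$ whenever $\alpha,\beta>q_0$. If $v\le0$, this follows from $\lambda^2\ge(\sigma+\tau)^2>\sigma^2+\tau^2$. If $v>0$, it follows from $e^v-1-v>v^2/2$ and
$$v^2+\lambda^2-\sigma^2-\tau^2=2(\lambda-\sigma)(\lambda-\tau)\ge0.$$

Draw independent uniform $q_i\in[0,1]$, and set $o_i=\chi(q_i)$, where $\chi(q)=1+k(\Delta-1)P(q)$. Call the draw *good* if, on each side and for every $j$, the $j$-th smallest $q_i$ is within $k^{-1/3}$ of $j/k$. This has probability $1-o(1)$. On a good draw, any $\alpha k$ facilities of one side satisfy, uniformly in $\alpha$,
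$$\textstyle\sum\psi(q_i)\ge k(R(\alpha)-o(1)),\qquad\sum P(q_i)\ge k(C(\alpha)-o(1)).$$
Also, $c(A)$ and $c(B)$ both equal $k^2(1+(\Delta-1)r_3+o(1))$.

**The benchmark.** Fix $q_1$ with $q_0<q_1<1-r_2$. Consider a good draw with $k$ large, and a set $S$ containing fractions $\alpha,\beta>0$ of the two sides.

If $\beta\le q_1$, each missing facility of $A$ costs at most $1+k(\Delta-1)r_2$, and adding it saves at least $k(\Delta-1)(1-q_1)$. Hence $c(S)\ge c(S\cup A)>c(A)$. The case $\alpha\le q_1$ is symmetric. On the compact square $[q_1,1]^2$, the left side of (6) exceeds $r_3$ by a positive constant, so again $c(S)>c(A)$.

Thus $\mathrm{OPT}$ lies within one side, and $c(F)\le\max\{c(A),c(B)\}$.

**The auction.** Define the *truncated cost* by replacing each payment with the right side of (1), integrated only up to $\chi(1)$. It is at most the true cost, and it is $O(k^2)$ on every draw.

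Fix the other costs and write $\xi(q)=x_i(\chi(q),\mathbf o_{-i})$. The expected truncated payment to $i$ is
$$\int_0^1\Big(\chi(q)\xi(q)+\int_q^1\xi(s)\chi'(s)\,ds\Big)dq=\int_0^1\xi(q)\,(q\chi(q))'\,dq\ \ge\ k(\Delta-1)\int_0^1\xi(q)\psi(q)\,dq.$$
So the expected truncated cost is at least $\mathbb E\big[k(\Delta-1)\sum_{i\in W}\psi(q_i)+d(U,W)\big]$. On a good draw, (4) and (5) bound the quantity in brackets below by $k^2(1+(\Delta-1)r_2-o(1))$, for every $W$. Bad draws contribute only $o(k^2)$ to the expected truncated cost. Some good draw therefore satisfies both claims. ∎

*Proof of Theorem 4.1.* The upper bound follows from Lemmas 3.1–3.3 and 4.4. For the lower bound, take $\lambda=2/\rho$ in Lemma 4.5. Direct substitution gives $r_2-\rho r_3=f(\lambda)$. By (2), $1+(\Delta-1)r_2=\rho\,(1+(\Delta-1)r_3)$. Let $k\to\infty$. ∎

The same argument applies to any buyer with diminishing returns.

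**Corollary 4.6.** *Replace $d(U,\cdot)$ by a non-increasing supermodular function $H:2^L\to\mathbb R_{\ge0}$ with $H(\emptyset)\le\Delta H(L)$, and allow the empty solution. The optimal frugality ratio over this class is $\rho(\Delta)$.*

*Proof.* Expression (4) defines such a function, and the proof of Lemma 4.5 still applies.

For the upper bound, Section 3 holds with empty sets allowed. Give every facility a solo round with rate $\kappa$, and use the unshifted intervals of Lemma 4.2. Given the uniform point $s$, facilities open independently, with probability $\alpha=e^{-s/\kappa}$ in $A$ and $\beta=e^{-(1-s)/\kappa}$ in $B$. For supermodular $H$, the sampling lemma of [19, Lemma 2.3] states that
$$\mathbb E[H(W)\mid s]\le(1-\alpha)(1-\beta)H(\emptyset)+\alpha(1-\beta)H(A)+(1-\alpha)\beta H(B)+\alpha\beta H(N).$$
Averaging over $s$ puts weight $f$ on $H(\emptyset)$ and equal weights on $H(A)$ and $H(B)$. So $\mathbb E\,H(W)\le\kappa(H(A)+H(B))$. The expected payment is at most $\kappa\,\mathbb E\,o(N)$, and the total is at most $\rho\,\mathbb E\,\nu_{A,B}$. ∎

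## 5 A Frugal Auction for General Metrics

**Theorem 5.1.** *On metric instances, some truthful auction has frugality ratio at most $8/5$, and none has ratio below $\rho(3)=1.363\ldots$.*

The lower bound is part of Theorem 4.1. For the upper bound, one open facility no longer protects every user, so we hold duels between neighbors.

### 5.1 The Tournament auction

Call $\{i,j\}\subseteq N$ *isolated* if every other facility of $N$ is at distance more than $3d(i,j)$ from both. A facility is *finished* once it has lost a duel, or has share $1$ at the end of one.

> **Auction 2: Tournament**
>
> 1. Until all facilities are finished, run a duel between the two closest unfinished ones. If only one remains, it faces a dummy with an independent uniform label.
>    - In an isolated duel, both facilities have rate $0$ and prize $1$.
>    - Otherwise, a facility has rate $0$ and prize $\frac45$ in its first duel, and rate $\frac35$ and prize $\frac15$ in its second.
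> 2. Call a facility *heavy* if it won its first duel, and *light* otherwise. Close all light facilities.
> 3. Root a minimum spanning tree of the heavy facilities and process it top down, writing $\bar y_i=1-y_i$. Close the root $i$ with probability $\bar y_i$. Open a child $i$ if its parent $j$ is closed, and otherwise close it with probability $\bar y_i/y_j$.

Every facility plays at most two duels, and the members of an isolated pair play only each other. Light facilities have share $0$, and heavy ones have share at least $\frac45$. The rounding has marginals $\mathbf y$ and two further properties:

- **(R1)** Given $\mathbf y$, distinct heavy $h,h'$ are both closed with probability at most $\frac54\bar y_h\bar y_{h'}$. Indeed, whichever is processed later closes with conditional probability at most $\frac54$ times its marginal.
- **(R2)** If a heavy $h$ is closed and $h'\ne h$ is heavy, some facility within distance $d(h,h')$ of $h$ is open. Indeed, all tree neighbors of $h$ are open, and one of them is a nearest heavy facility.

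Given the history before the second duel of $i$, Lemma 3.3 gives
$$\mathbb E\,\bar y_i=\tfrac12\,\mathbb E\big(\tfrac15-\tfrac3{10}T\big)^+=\frac{3e^{-2/3}-1}{20}<\varepsilon:=\frac1{36}. \tag{7}$$
So a facility that has not yet played ends up closed with probability at most $(1+\varepsilon)/2$.

**Lemma 5.2.** *Let $h$ be heavy with $y_h<1$, and let $t\in N\setminus\{h\}$ be a facility that did not lose to $h$. Then some heavy $h'\ne h$ is within distance $d(h,t)$ of $h$ or of $t$.*

*Proof.* If $t$ is heavy, take $h'=t$. Otherwise both $h$ and $t$ lose a duel, and each is unfinished until then. The earlier of these two duels is between facilities at distance at most $d(h,t)$. Its winner is heavy and is not $h$. ∎

A heavy facility with share below $1$ has won exactly one duel, and it can exist only if $|N|\ge3$. Lemma 5.2 and (R2) therefore show that $W\ne\emptyset$.

### 5.2 Performance analysis of Tournament

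**Lemma 5.3.** *The expected cost of Tournament is at most $\frac85\,\mathbb E\,\nu_{A,B}$.*

*Proof.* Let $Q$ be the set of losers of isolated duels. Let $\sigma$ map each of them to its opponent and fix every other facility. For a user $u$ with nearest facilities $a\in A$ and $b\in B$, put
$$D_u=d(u,a)+d(u,b),\qquad\Lambda_u=d(a,\sigma(a))+d(b,\sigma(b)),\qquad\delta_u=d(\{a,b\},W).$$
By the triangle inequality,
$$c(\sigma A)+c(\sigma B)\le c(A)+c(B)-o(Q)+o(\sigma Q)+\sum_u\Lambda_u.$$
Bound the minimum in $\nu_{A,B}$ by the average over $A,B,\sigma A,\sigma B$ with weights $\frac38,\frac38,\frac18,\frac18$. This yields
$$\tfrac85\nu_{A,B}\ge\Big(\tfrac45o(N)+\tfrac15o(Q)-\tfrac15o(\sigma Q)\Big)+\sum_u\Big(\tfrac45D_u-\tfrac15\Lambda_u\Big).$$
The first bracket has coefficient $1$ on $Q$, $\frac35$ on $\sigma Q$, and $\frac45$ elsewhere. Each facility loses at most once, and those in $\sigma Q$ never lose. By Lemma 3.3, this bracket covers the payments in expectation.

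Now fix $u$ and drop the subscripts. Let $d_1\le d_2$ be its distances to $a$ and $b$, and let $i\in\{a,b\}$ attain $d_1$. Then
$$d(u,W)\le d_1+(d_2-d_1)\mathbf 1[i\notin W]+\delta. \tag{8}$$
Hence $\mathbb E\,d(u,W)\le\frac{1+\varepsilon}2D+\mathbb E\delta$. Since $\frac{1+\varepsilon}2+0.286<\frac45$, it remains to show that $\mathbb E[\delta+\Lambda/5]\le0.286\,D$. Note that $d(a,b)\le D$.

**Case one: $a$ or $b$ belongs to an isolated pair.** If $\{a,b\}$ is isolated, then $\delta=0$ and $\Lambda\le D$. Otherwise, any isolated pair containing $a$ or $b$ has length at most $D/3$, and its winner is open. Then $\mathbb E\delta\le D/6$ and $\mathbb E\Lambda\le D/3$. The claim holds either way.

In the remaining cases $\Lambda=0$. Condition on the history before the first duel involving $a$ or $b$. This duel has length at most $D$. Let $h$ be its winner.

**Case two: the duel is between $a$ and $b$.** It is not isolated, so a third facility $t$ lies within $4D$ of $h$. If $h$ is open, then $\delta=0$. Otherwise Lemma 5.2 and (R2) give $\delta\le8D$. By (7), $\mathbb E\delta\le8\varepsilon D<0.286\,D$.

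**Case three: the duel involves only one of them, say $a$.** Let $r=1$ if $h=a$, and $r=2$ otherwise. Each value has probability $\frac12$, and we have $d(h,a)\le(r-1)D$ and $d(h,b)\le rD$.

If $y_h<1$, Lemma 5.2 with $t=b$ gives a heavy $h'\ne h$ with $d(h',\{a,b\})\le(2r-1)D$ and $d(h,h')\le2rD$. By (R2),
$$\delta\le D\Big((r-1)\mathbf 1[b\notin W]+r\,\mathbf 1[b,h\notin W]+r\,\mathbf 1[b,h,h'\notin W]\Big),$$
where the last two indicators are zero if $y_h=1$. Given $\mathbf y$, (R1) bounds the expected sum of these two indicators by $\frac54\bar y_h$ if $b$ is light, and by $\frac52\bar y_h\bar y_b$ if $b$ is heavy.

Condition also on the outcome of this duel. We claim that
$$\mathbb E\big[\bar y_h\cdot\mathbf 1[b\text{ light}]\big]\le\varepsilon/2,\qquad\mathbb E\big[\bar y_h\cdot\bar y_b\mathbf 1[b\text{ heavy}]\big]\le\varepsilon^2.$$
This is trivial if $h$ already has share $1$. Otherwise each factor is either zero or determined by one later duel: the second duel of $h$, or the first or second duel of $b$. If one duel determines both factors, their product is zero, because the winner's factor vanishes. If not, it is known which duel comes first before that duel starts. We can then condition on the two in turn, using (7) and the fair coin of Lemma 3.3.

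Since $\mathbb Er=\frac32$, we conclude that
$$\mathbb E\delta\le D\Big(\frac{1+\varepsilon}4+\frac32\Big(\frac58\varepsilon+\frac52\varepsilon^2\Big)\Big)<0.2859\,D. \qquad ∎$$

Theorem 5.1 now follows from Lemmas 3.1–3.3 and 5.3.

## 6 A Learning-Augmented Auction

Suppose the auction receives one number $\varphi\in(0,\frac13]$, predicting that both $o(\mathrm{OPT})$ and $o(F)$ are at most $\varphi\,c(F)$. Its *consistency* is its frugality ratio on metric instances where this is true. Its *robustness* is its ratio on all metric instances. As $\varphi\to0$, the instances $\mathcal I_k$ are the hardest among all metrics, to leading order.

**Theorem 6.1.** *Some truthful auction has consistency at most $1+(3\varphi)^{2/3}+2\varphi$ and robustness at most $2+2(3\varphi)^{-1/3}$. Every truthful auction has consistency at least $1+(3\varphi)^{2/3}-O(\varphi)$.*

*Proof.* Let $g=(3\varphi)^{-1/3}\ge1$, and fix a pair and a prior. Repeatedly match the two closest unmatched facilities of $N$. Each matched pair duels with rates $g$ and prizes $1$. A leftover facility has a solo round with rate $g$. Round using Lemma 4.2.

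By Lemma 3.3, the expected payment is at most $(g+1)\,\mathbb E\,o(N)$. The duration of a duel is distributed as $\min\{T,T'\}$, so the shares stochastically dominate independent copies of $\min\{1,gT\}$. Thus $\Pr[i\notin W]\le\frac12$, and $\Pr[a,b\notin W]\le f(1/g)\le1/(6g^2)$ for $a\in A$ and $b\in B$.

For a user $u$ with nearest facilities $a$ and $b$, the first match involving $a$ or $b$ has length at most $D_u$, and its winner is open. So $\delta_u\le D_u\mathbf 1[a,b\notin W]$. By (8), the expected cost is at most the expectation of
$$(g+1)\,o(A\cup B)+\Big(\frac12+\frac1{6g^2}\Big)\big(d(U,A)+d(U,B)\big).$$
Apply Lemma 3.1, and then Lemma 3.2 with $\gamma$ chosen so that the selected pair minimizes this expression. Evaluating it at $(\mathrm{OPT},F)$ gives robustness $2(g+1)$ and consistency
$$1+\frac1{3g^2}+2(g+1)\varphi=1+(3\varphi)^{2/3}+2\varphi.$$

For the lower bound, use Lemma 4.5 with $\Delta=3$ and $\lambda=(3\varphi)^{1/3}$. Every solution has connection cost at least $k^2$, and $2r_3<\lambda^3/3=\varphi$, so the prediction is true for large $k$. The consistency is at least $(1+2r_2)/(1+2r_3)=1+\lambda^2-O(\lambda^3)$. ∎

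## 7 Conclusion and Open Problems

We determined the optimal frugality ratio of randomized truthful auctions for every bound on the spread, both for facility location and for general supermodular service costs. On unrestricted metrics the optimum lies between $1.363\ldots$ and $1.6$. The main remaining question is whether it equals $\rho(3)$.

It would also be useful to have an explicit optimal auction, and to know the optimal deterministic ratio. Polynomial-time auctions cannot reach $\rho(3)$ under standard complexity assumptions. Duplicating every facility in the spread-$3$ instances of Guha and Khuller [7] makes $c(F)=c(\mathrm{OPT})$, so their bound of $1.463$ applies to frugality. Whether an efficient truthful auction can match that bound is open.
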